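# Sparsity Across Contrasts: A Phase Transition in Estimating Scale from Compositional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence counts determine log-fold changes only up to a shift common to all $D$ taxa. A recent proposal identifies this shift by assuming that the log-fold changes have their mode at zero. For a single contrast with a quadratic peak, the minimax rate for the shift is only $D^{-1/5}$. We show that the rate improves when the same assumption holds on an open set, however small, in a $p$-dimensional space of contrasts. Suppose that the taxa are independent, their effect vectors have a bounded density with most of its mass in a fixed cube, and compositions are measured accurately. With quadratic peaks, the minimax rate is then $D^{-1/4}$ for $p=2$, $D^{-1/3}$ for $p=3$, $(\log D/D)^{1/2}$ for $p=4$, and $D^{-1/2}$ for $p\ge5$. Neither symmetry nor unimodality is assumed. If every contrast has its mode at zero, the condition on the peaks can be dropped exactly when $p\ge4$, and we then bound the error under misspecification sharply. For $p\ge5$ and sufficiently deep sequencing, we construct a Gaussian scale model with uniform asymptotic coverage. If all contrasts are sparse, we also obtain a specification test and, at regular distributions, the efficiency bound.

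## 1. Introduction

Microbiome surveys and RNA-seq experiments are usually run to learn which taxa or genes change in absolute amount. The reads, however, carry information only about proportions. The log-fold changes (LFCs) of the $D$ taxa are therefore known only up to a common shift, the LFC of the total load, or *scale*. Scale-Reliant Inference (SRI; Nixon et al., 2022) treats this shift as unidentified and describes what is known about it through a *scale model*.

Gu, Chiaromonte and Silverman (2025) brought sparsity into SRI by calling a system sparse when the density of its LFCs has its mode at zero. This allows most taxa to change, and to change mostly in one direction. They proved that Parzen's (1962) mode estimator then recovers the scale consistently. They quantified its uncertainty with a Laplace approximation and a bootstrap, without a coverage guarantee. They also observed that the same shift arises for every linear functional of the log abundances, and left designs with several conditions for future work.

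Classical theory is discouraging about this program. The minimax rate for a mode at a quadratic peak is $D^{-1/5}$, so halving the error takes 32 times as many taxa. Without a condition on the peak there is no uniform rate. For the mode of a $p$-dimensional density, the rate deteriorates to $D^{-1/(p+4)}$.

We show that dimension has the opposite effect when sparsity is imposed contrast by contrast. We consider independent taxa whose effects on $p$ contrasts have a bounded joint density, with most of its mass in a fixed cube. When compositions are measured accurately, the minimax error for the scale has the following order.

| Assumption | $p=1$ | $p=2$ | $p=3$ | $p=4$ | $p\ge5$ |
|---|---|---|---|---|---|
| Quadratic peak at zero on an open cone of contrasts | $D^{-1/5}$ (classical) | $D^{-1/4}$ | $D^{-1/3}$ | $\sqrt{\log D/D}$ | $D^{-1/2}$ |
| Mode at zero for all contrasts, no condition on the peaks | $1$ | $1$ | $1$ | $\sqrt{\log D/D}$ | $D^{-1/2}$ |

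The article makes four contributions. First, we prove the top row for $p\ge2$. It covers a two-group study with three samples per group, provided sparsity survives small reweightings of the samples. Second, we prove that in dimension four or more, two separated points cannot both be nearly modal for all contrasts. This gives the bottom row and a sharp error bound when sparsity holds only approximately. Third, for $p\ge5$ and deep sequencing, we construct an asymptotically calibrated scale model. Fourth, in that setting and with all contrasts sparse, we derive a test of the assumption and the efficiency bound at regular distributions. The improvement comes from assuming sparsity for a continuum of contrasts, which is stronger than assuming it for one.

Section 2 sets out the model, and Section 3 reviews earlier work. Section 4 presents the estimator and the theorems. Section 5 works through two examples, and Section 6 discusses limitations. Proofs are in the Supplementary Section.

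## 2. An Overview of SRI with Several Contrasts

Let $W$ be the $D\times N$ matrix of absolute abundances. Write $W_{dn}=W^\parallel_{dn}W^\perp_n$, where $W^\perp_n=\sum_dW_{dn}$. The law of the count table $Y$ depends on $W$ only through $W^\parallel$. Fix a $p\times N$ matrix $L$ of linearly independent contrasts, and put
$$\theta_d=L\log W_{d\cdot},\qquad \theta^\parallel_d=L\log W^\parallel_{d\cdot},\qquad \theta^\perp=L\log W^\perp .$$
These vectors in $\mathbb R^p$ satisfy the rank-1 update
$$\theta_d=\theta^\parallel_d+\theta^\perp .\tag{1}$$
A comparison of $p+1$ conditions has this form. So does any design with $N=p+1$ samples, if the rows of $L$ span all contrasts among the samples.

Following Gu et al., we take $\theta_1,\dots,\theta_D$ to be independent draws from a law $G$. Nothing else is assumed about $W$. In particular, $\theta^\perp$ is random and depends on the $\theta_d$. For fixed $M>0$ and $R\ge1$, let $\mathcal P$ be the class of laws $G$ such that

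- $G$ has a density bounded by $M$;
- $G([-R,R]^p)\ge3/4$;
- for each $\omega\ne0$, the contrast $\omega^\top\theta_d$ has a continuous density $g_\omega$.

### 2.1 Measurement and Risk

We suppose that estimates $\hat\theta^\parallel_d$ are available with
$$P\Big(\max_d|\hat\theta^\parallel_d-\theta^\parallel_d|>\eta\Big)\le 1/D,\qquad 0\le\eta\le1 .\tag{2}$$
Infinite sequencing depth corresponds to $\eta=0$.

For multinomial counts with depths $\lambda_n$, one may apply $L$ to the vector with entries $\log\{(Y_{dn}+\frac12)/\lambda_n\}$. Suppose that, with probability at least $1-1/(2D)$, every expected count $\lambda_nW^\parallel_{dn}$ is at least $\mu\ge48\log(4ND^2)$. Chernoff's inequality and a union bound then give (2) with $\eta$ of order $(\log D/\mu)^{1/2}$.

For a class $\mathcal G\subset\mathcal P$, the minimax risk is
$$\mathcal R_D(\mathcal G)=\inf_{\hat\theta^\perp}\ \sup\ E\min(|\hat\theta^\perp-\theta^\perp|,1).$$
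The supremum is over systems with $G\in\mathcal G$. The infimum is over all, possibly randomized, functions of $W^\parallel$. Lower bounds on $\mathcal R_D$ therefore apply at every sequencing depth.

## 3. Reviewing Mode Assumptions and Their Limits

**Modes of a single density.** The rate $D^{-1/5}$ is due to Has'minskii (1979) and Donoho and Liu (1991). For the multivariate rate, see Tsybakov (1990) and Arias-Castro, Qiao and Zheng (2022). Paul and Kuchibhotla (2025) give finite-sample confidence sets under unimodality, with widths near the nonparametric rate. Both LinDA (Zhou et al., 2022) and the method of Gu et al. estimate a mode for one contrast at a time.

**Exactly null features.** Another literature assumes that many effects are exactly zero and are observed with noise. Kotekal and Gao (2024) and Wang, Chai and Gao (2026) determine optimal rates and interval lengths for the null location in the Gaussian two-groups model. Burman, Datta and Ogburn (2026) prove a central limit theorem for the mode of a fixed number of estimators, whose valid members collapse to a point as the sample grows. Here $G$ has no atom and its peak need not sharpen. Precision comes from the number of taxa.

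**Modes of projections.** A law whose projections are all unimodal about zero is called linearly unimodal (Dharmadhikari and Joag-Dev, 1988). We require only a global maximum at zero. The closest earlier result is geometric: a convex body whose maximal hyperplane sections all pass through the origin is symmetric (Makai, Martini and Ódor, 2000). Stephen and Yaskin (2015) prove a stability version. Theorem 5(a) below is the counterpart of the Makai–Martini–Ódor theorem for densities, which need not be symmetric. Rousseeuw and Struyf (2004) prove an analogous statement for medians. We know of no earlier rates for estimating a common mode of projections.

**Borrowed tools.** Averaging a kernel estimator to regain a parametric rate is familiar from average derivative estimation (Powell, Stock and Stoker, 1989). Section 4.4 uses the generalized method of moments (Hansen, 1982) and Chamberlain's (1987) idea of approaching an efficiency bound through growing sets of moments.

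## 4. Stably Sparse Systems

The argument that the typical taxon does not change is rarely tied to one exact weighting of the samples. Indeed, the bootstrap of Gu et al. applies the mode rule to reweighted samples. This suggests the following definition.

**Definition 1.** A system is *stably sparse* if there is a nonempty open cone $\Omega\subset\mathbb R^p\setminus\{0\}$ such that
$$g_\omega(0)=\max_s g_\omega(s)\qquad\text{for all }\omega\in\Omega .$$
It is *fully sparse* if this holds with $\Omega=\mathbb R^p\setminus\{0\}$.

In a two-group study with $p=N-1$, the cone can consist of positive multiples of differences of weighted group means, with weights arbitrarily close to uniform. Full sparsity says that the assumption of Gu et al. holds however the design is coded.

We study two classes. Let $\mathcal F$ consist of all fully sparse laws in $\mathcal P$. Their modes need not be unique or curved. Let $\mathcal S_\Omega$ consist of the laws in $\mathcal P$ with quadratic peaks on $\Omega$, meaning that for all unit vectors $\omega\in\Omega$ and all $s$,
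$$c_1\min(s^2,1)\le g_\omega(0)-g_\omega(s)\le c_2s^2 .\tag{3}$$

Throughout, $D\ge2$. The constants $c$ and $C$, and those implied by $\asymp$, depend only on $p,M,R,c_1,c_2$, the weight $w$ introduced below, and the index $k$ where it appears. For lower bounds we assume that $M$, $R$, $c_2$ and $1/c_1$ exceed a constant depending only on $p$.

### 4.1 Contrast-Averaged Mode Estimators

We average Parzen's criterion over contrasts and then maximize. A *weight* is a probability density $w$ on $\mathbb R^p$ in the Schwartz class. With $\phi_h$ the $N(0,h^2)$ density, define
$$K_h(x)=\int\phi_h(\omega^\top x)\,w(\omega)\,d\omega,\qquad
\hat\theta^\perp=-\operatorname*{argmax}_{t\in T}\ \frac1D\sum_{d=1}^DK_h(\hat\theta^\parallel_d-t).\tag{4}$$
Here $T$ is the cube of half-side $3R$ centered at the coordinatewise median of the $\hat\theta^\parallel_d$.

For $\mathcal S_\Omega$ we take any smooth $w$ with compact support in $\Omega$. For $\mathcal F$ we take the standard Gaussian weight, which gives
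$$K_h(x)=\{2\pi(|x|^2+h^2)\}^{-1/2}.$$

For $p\ge4$ we set $h=\max(D^{-2/7},\eta^{2/3})$. For $p=2,3$ we set $h=D^{-1/(6-p)}$, omit the first taxon from the sum, and restrict $t$ to the lattice $\hat\theta^\parallel_1+h\mathbb Z^p$. The estimator does not use $M$, $c_1$ or $c_2$.

The thresholds can be anticipated from (4). As $h\to0$, the gradient of $K_h$ behaves like $|x|^{-2}$, which is square integrable near the origin exactly when $p\ge5$.

### 4.2 Minimax Rates

Put
$$r_D=\begin{cases}D^{-1/(6-p)},&p=2,3,\\ (\log D/D)^{1/2},&p=4,\\ D^{-1/2},&p\ge5.\end{cases}$$

**Theorem 1.** *For $p\ge2$ and every nonempty open cone $\Omega$,*
$$\mathcal R_D(\mathcal S_\Omega)\asymp r_D .$$
*The estimator (4) attains this rate when $\eta=0$. For $p\ge4$, its risk under (2) is at most $C(r_D+\eta)$. The lower bound holds even for estimating $u^\top\theta^\perp$, for any one unit vector $u$.*

Condition (3) is hard to defend for the flat peaks that Gu et al. wish to include. We next show that it becomes unnecessary under full sparsity. Define the *sparsity defect* at $t\in\mathbb R^p$ by
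$$\Delta(t)=\int\Big\{\sup_sg_\omega(s)-g_\omega(\omega^\top t)\Big\}w(\omega)\,d\omega\ \in[0,\infty].$$
It measures how far $t$ is from being a mode, on average over contrasts. A fully sparse system has $\Delta(0)=0$. Let $B=[-5R,5R]^p$.

**Theorem 2.** *Let $p\ge4$ and let $w$ be the standard Gaussian weight. For every $G\in\mathcal P$, sparse or not,*
$$\Delta(t_0)+\Delta(t_1)\ge c\,|t_0-t_1|^2\qquad\text{for all }t_0,t_1\in B .$$

Thus a fully sparse system has only one common mode, and its contrast-averaged peak is automatically curved. Both conclusions fail for $p\le3$.

**Theorem 3.** *If $p\le3$, then $\mathcal R_D(\mathcal F)\ge c$ for all $D$. If $p\ge4$, then $\mathcal R_D(\mathcal F)\asymp r_D$.*

*More generally, for $p\ge4$ and every $G\in\mathcal P$, the estimator (4) with Gaussian weight satisfies*
$$E\min(|\hat\theta^\perp-\theta^\perp|,1)\le C\big\{r_D+\eta+\Delta(0)^{1/2}\big\}\tag{5}$$
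*under (2). For $0\le\gamma\le1$, the minimax risk over $\{G\in\mathcal P:\Delta(0)\le\gamma\}$ has order $r_D+\gamma^{1/2}$.*

Inequality (5) gives a precise sense in which the estimator fails gracefully. Its error has the optimal order at every level of misspecification, although that level is unknown.

### 4.3 Uncertainty in Contrast-Averaged Scale Models

Let $\psi_h=-\nabla K_h$ and $\hat\theta_d=\hat\theta^\parallel_d+\hat\theta^\perp$. Put
$$\hat H=\frac1D\sum_d\nabla\psi_h(\hat\theta_d),\qquad \hat S=\frac1D\sum_d\psi_h(\hat\theta_d)\psi_h(\hat\theta_d)^\top,\qquad\hat\Sigma=\hat H^{-1}\hat S\hat H^{-1}.$$
We propose the scale model $N(\hat\theta^\perp,\hat\Sigma/D)$. Below, a limit holds *uniformly* over a class if it holds along every sequence of systems from that class.

**Theorem 4.** *Let $p\ge5$ and $\eta=o(D^{-1/2})$. Uniformly over $\mathcal S_\Omega$, and uniformly over $\mathcal F$, each with its own weight,*
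$$\sqrt D\,\hat\Sigma^{-1/2}(\theta^\perp-\hat\theta^\perp)\Rightarrow N(0,I_p).$$

By (1), all taxa share the same scale error. Simultaneous inference therefore needs no multiplicity correction.

**Corollary 1.** *Under the conditions of Theorem 4, for each fixed unit vector $u$,*
$$P\Big\{|u^\top(\theta_d-\hat\theta_d)|\le z_{1-\alpha/2}(u^\top\hat\Sigma u/D)^{1/2}\ \text{ for all }d\Big\}\to1-\alpha$$
*uniformly, where $z_{1-\alpha/2}$ is the standard normal quantile.*

### 4.4 Diagnosis and Efficiency

For one contrast, the location of the mode has no testable implications, because any mode can be shifted to zero. Full sparsity does have such implications.

For $k\ge0$, let $\Psi_{k,h}(x)$ be the vector of the $q_k$ functions
$$x^\beta/(|x|^2+h^2)^{k+3/2},\qquad|\beta|=2k+1,$$
where $\beta$ is a multi-index. For $\theta\sim G$, put
$$J_k=E\nabla\Psi_{k,0}(\theta),\qquad S_k=E\Psi_{k,0}(\theta)\Psi_{k,0}(\theta)^\top,\qquad \mathcal I_k=J_k^\top S_k^{-1}J_k .$$
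Let $\hat J_k$ and $\hat S_k$ be the corresponding averages over the $\hat\theta_d$, with $\Psi_{k,h}$ in place of $\Psi_{k,0}$. With $\bar\Psi(a)=D^{-1}\sum_d\Psi_{k,h}(\hat\theta^\parallel_d+a)$, define
$$\hat\theta^\perp_k=\hat\theta^\perp-(\hat J_k^\top\hat S_k^{-1}\hat J_k)^{-1}\hat J_k^\top\hat S_k^{-1}\bar\Psi(\hat\theta^\perp),\qquad
Q_k=D\min_{t\in T}\bar\Psi(-t)^\top\hat S_k^{-1}\bar\Psi(-t).$$
Set $Q_k=\infty$ if $\hat S_k$ is singular.

Let $\mathcal H$ be the space of functions $F\in L^2(G)$ with $F(-x)=-F(x)$ and $F(rx)=r^{-2}F(x)$ for $r>0$. Call $G\in\mathcal F$ *regular* if it satisfies (3) for all unit $\omega$, has $G([-R,R]^p)>3/4$, and has a positive $C^1$ density $f$ with $\sup f<M$ and finite Fisher information.

**Theorem 5.** *Let $p\ge5$ and $\eta=o(D^{-1/2})$, and use the Gaussian weight.*

*(a) If $G\in\mathcal F$, then $EF(\theta)=0$ for every $F\in\mathcal H$.*

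*(b) For fixed $k$, $\sqrt D\,\mathcal I_k^{1/2}(\theta^\perp-\hat\theta_k^\perp)\Rightarrow N(0,I_p)$ uniformly over $\mathcal F$. For $k\ge1$, the test that rejects when $Q_k$ exceeds the $1-\alpha$ quantile of $\chi^2_{q_k-p}$ has asymptotic level at most $\alpha$ over $\mathcal F$. If $G\in\mathcal P$ and no translate of $G$ satisfies the identities in (a), its power tends to one for every sufficiently large fixed $k$.*

*(c) Let $G$ be regular. Let $\ell_*$ be the coordinatewise projection of $-\nabla\log f$ onto $\mathcal H$, and put $\mathcal I_*=E\ell_*\ell_*^\top$. Then $\mathcal I_k\uparrow\mathcal I_*$, and every sequence of estimators $\tilde\theta^\perp$ satisfies*
$$\sup_{b>0}\ \liminf_{D\to\infty}\ \sup\ E\min\big(D|\tilde\theta^\perp-\theta^\perp|^2,b\big)\ge\operatorname{tr}\mathcal I_*^{-1}.$$
*The inner supremum is over systems with law in $\mathcal F$ within total variation distance $b/\sqrt D$ of $G$. If $G$ is also spherically symmetric, then (4) itself has asymptotic covariance $\mathcal I_*^{-1}/D$.*

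One case of (a) is $E(|\theta|^{-3}\theta)=0$. Gu et al. criticize sum-to-zero constraints for forcing gains to balance losses. Full sparsity implies a weighted sum-to-zero constraint, in which strongly changing taxa receive almost no weight.

## 5. Worked Examples

**A system in which almost every taxon increases.** Let $G_1$ be any law with a smooth, compactly supported density, and let $\pi_0\in(0,1)$. Let $G_{1,\tau}$ be the law of $-\tau X$ for $X\sim G_1$, and put
$$G=\pi_0\,N(0,\tau^2I_p)+\frac{1-\pi_0}{1+\tau^2}\,(G_1+\tau^2G_{1,\tau}).$$
This is within $\tau^2$ in total variation of the usual mixture of a null cluster and an arbitrary non-null component.

The law $G$ is fully sparse for all small $\tau$. To see this, let $\zeta$ be the density of a unit contrast under $G_1$. The measure in parentheses projects to $m(s)=\zeta(s)+\tau\zeta(-s/\tau)$, and $m'(0)=0$. Hence $|m(s)-m(0)|$ is at most a constant times $\min(s^2/\tau,1)$, uniformly over contrasts. The Gaussian component falls from its peak by at least a constant times $\pi_0\min(s^2/\tau^3,1/\tau)$, which dominates for small $\tau$.

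Now take $\pi_0=0.01$ and place $G_1$ far out in the positive orthant. About 99% of the taxa increase in every coordinate, so centering at the mean or the median is badly biased. Theorem 4 still applies for $p\ge5$, with $M$ and $R$ depending on the example.

**The price of using a mode.** Let $G=N(0,\sigma^2I_p)$ with $p\ge5$. The centered log-ratio normalization, which centers at the mean, is then correct and has covariance $\sigma^2I_p/D$. For standard normal $\xi$,
$$E|\xi|^{-4}=\frac1{(p-2)(p-4)},\qquad E|\xi|^{-1}=\frac{\Gamma\{(p-1)/2\}}{\sqrt2\,\Gamma(p/2)} .$$
With the Gaussian weight, the covariance in Theorem 4 exceeds that of the mean by the factor $pE|\xi|^{-4}/(E|\xi|^{-1})^2$. This is about $5.89$ at $p=5$, $1.77$ at $p=10$ and $1.10$ at $p=50$, and it tends to one.

## 6. Discussion

The slow rate of mode-based normalization comes from assuming sparsity for an isolated contrast. Within our model, if quadratic peaks at zero persist under perturbation of the contrast in five or more dimensions, the scale can be estimated at the parametric rate. Under full sparsity, four dimensions already supply the curvature that classical mode theory has to assume.

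The results have limitations. Exact sparsity on an open cone imposes infinitely many constraints and is an idealization. Theorem 3 controls the estimation error when full sparsity fails, but the coverage results require exact sparsity. The test in Theorem 5 examines the shape of $G$, and no test can detect a shift shared by all taxa.

We also assume independent taxa, fixed $p$ and a bounded density. Some restriction on concentration is unavoidable, since an undetectable point mass of size $D^{-2}$ would be the mode of every contrast. As in Gu et al., the targets are the LFCs realized in the sampled units. Our sufficient depth condition for calibration, $\mu/(D\log D)\to\infty$, is demanding and is not claimed to be optimal. We have not optimized constants or studied finite-sample performance numerically.

## Supplementary Section: Lemmas and Proofs

Let $\theta$ denote a generic draw from $G$, and let $\mathbb P_D$ denote the average over taxa. Put
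$$Z_d=\hat\theta^\parallel_d+\theta^\perp=\theta_d+e_d,\qquad e_d=\hat\theta_d^\parallel-\theta_d^\parallel .$$
The error $\hat t=\theta^\perp-\hat\theta^\perp$ maximizes $\mathbb P_DK_h(Z-t)$ over $T+\theta^\perp$, with the stated modification for $p=2,3$. We never assume that $\theta^\perp$ or the $e_d$ are independent of the $\theta_d$.

By Hoeffding's inequality, more than half of the $\theta_d$ lie in $[-R,R]^p$ with probability at least $1-e^{-D/8}$. Hence, with probability at least $1-C/D$,
$$\max_d|e_d|\le\eta\qquad\text{and}\qquad[-R,R]^p\subset T+\theta^\perp\subset B.\tag{S1}$$

Write $\rho(x)=(|x|^2+h^2)^{1/2}$. Consider a family $(F_h)_{0\le h\le1}$ of functions that are smooth, except at $x=0$ when $h=0$. We say it has *order $j$* if, for every multi-index $\beta$,
$$|\partial^\beta F_h|\le C_\beta\,\rho^{-j-|\beta|},\qquad|\partial^\beta(F_h-F_0)(x)|\le C_\beta|x|^{-j-|\beta|}\min(1,h^2/|x|^2).$$
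Differentiation raises the order by one.

**Lemma 1.** *For every weight, $K_h$ extends to $h=0$ as a family of order 1. The entries of $\Psi_{k,h}$ have order 2, and $\rho^{-j}$ has order $j$.*

*Proof.* Let $\hat w$ be the characteristic function of $w$. Fourier inversion gives
$$K_h(x)=\frac1{2\pi}\int\hat w(rx)e^{-h^2r^2/2}\,dr,$$
which also defines $K_0(x)$ for $x\ne0$. Since $\hat w$ is a Schwartz function,
$$|\partial_x^\beta\{\hat w(rx)\}|\le C_\beta|r|^{|\beta|}(1+|r||x|)^{-|\beta|-4}.$$
Integration bounds $|\partial^\beta K_h|$ by multiples of both $|x|^{-1-|\beta|}$ and $h^{-1-|\beta|}$. The bound on $K_h-K_0$ follows from $1-e^{-h^2r^2/2}\le\min(1,h^2r^2)$.

For the other families, each derivative $\partial^\beta$ is a sum of terms $P(x)\rho^{-\deg P-j-|\beta|}$, where $P$ is a homogeneous polynomial not depending on $h$. Now use $1-(|x|/\rho)^n\le C_n\min(1,h^2/|x|^2)$. ∎

**Lemma 2.** *Let $p\ge4$, and let $X$ have a density bounded by $M$.*

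*(i) For $0<q<p$, $E|X|^{-q}\le C_{p,q}M^{q/p}$. If $p=4$, then $E\rho(X)^{-4}\le C\log(e/h)$.*

*(ii) If $F$ has order $j\in\{1,2,3\}$, then $E|(F_h-F_0)(X)|\le Ch^{1/2}$. If $j=2$, the bound improves to $Ch^{15/8}$.*

*(iii) For such $F$, the map $t\mapsto EF_0(X-t)$ is bounded and Hölder continuous of exponent $1/2$, with uniform constants. If $j\le2$, it can be differentiated under the expectation.*

*Proof.* Part (i) follows by integrating $P(|X|\le r)\le\min(1,C_pMr^p)$.

For (ii), use $\min(1,h^2/|x|^2)\le(h/|x|)^b$ with $b=1/2$ or $b=15/8$. In each case $j+b<4$, so (i) applies.

For (iii), the map $t\mapsto EF_h(X-t)$ has Lipschitz constant at most $C\sup_tE\rho(X-t)^{-j-1}\le Ch^{-1/2}$. Combine this with (ii), taking $h=|t-t'|$ when this distance is at most one. If $j\le2$, then (ii) shows that these smooth maps and their gradients converge uniformly as $h\to0$. ∎

Thus, for $p\ge4$, the function $V(t)=EK_0(\theta-t)$ has a bounded, Hölder continuous Hessian. The next lemma connects it with the defect.

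**Lemma 3.** *Let $p\ge4$ and $G\in\mathcal P$. For every weight, either $\Delta\equiv\infty$ or $\Delta+V$ is a finite constant.*

*Proof.* By Fubini's theorem,
$$EK_h(\theta-t)=\int(g_\omega*\phi_h)(\omega^\top t)\,w(\omega)\,d\omega .$$
As $h\to0$, the left side tends to $V(t)$. Also $g_\omega*\phi_h\to g_\omega$ pointwise, because $g_\omega$ is continuous and integrable. This shows in particular that $g_\omega(s)$ is jointly measurable.

Fatou's lemma gives $\int g_\omega(\omega^\top t)w\,d\omega\le V(t)<\infty$. If $\int(\sup g_\omega)w\,d\omega=\infty$, it follows that $\Delta\equiv\infty$. Otherwise, dominated convergence gives $\int g_\omega(\omega^\top t)w\,d\omega=V(t)$. ∎

We now pass from expectations to averages over taxa.

**Lemma 4.** *Let $p\ge4$, $G\in\mathcal P$ and $h=\max(D^{-2/7},\eta^{2/3})$. Put $\varepsilon_D=D^{-1/15}+\eta^{1/3}$. If $F$ has order $j\in\{1,2,3\}$, then with probability at least $1-C/D$,*
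$$\sup_{t\in B}|\mathbb P_DF_h(Z-t)-EF_0(\theta-t)|\le C\varepsilon_D .$$
*If $j=2$, then also $|\mathbb P_DF_h(Z)-\mathbb P_DF_h(\theta)|\le C\eta$ with this probability.*

*Proof.* The variable $F_h(\theta-t)$ is bounded by $Ch^{-3}\le CD^{6/7}$ and has bounded absolute mean. Its variance is therefore at most $CD^{6/7}$. By Bernstein's inequality, $\mathbb P_DF_h(\theta-t)$ is within $D^{-1/15}$ of its mean, except with probability $2\exp(-cD^{1/105})$.

Take a union bound over a net of $B$ with mesh $D^{-2}$. The function $F_h$ has Lipschitz constant at most $CD^{8/7}$, so the estimate extends to all of $B$. Together with Lemma 2(ii), this proves the first claim with $\theta_d$ in place of $Z_d$. Applied to $\rho^{-j}$, it also gives $\sup_{t\in B}\mathbb P_D\rho(\theta-t)^{-j}\le C$ for $j\le3$.

If $|e|\le h$, then $\rho(x)\le2\rho(x+e)$. The mean value theorem therefore gives
$$|F_h(x+e)-F_h(x)|\le C|e|\,\rho(x)^{-j-1}\le C(|e|/h)\,\rho(x)^{-j}.\tag{S2}$$
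On (S1) we have $|e_d|\le\eta\le h$ and $\eta/h\le\eta^{1/3}$. Both claims follow. ∎

**Lemma 5.** *Let $p\ge4$ and $G\in\mathcal P$. Suppose that*
$$\Delta(0)+\Delta(t)\ge c_0|t|^2\qquad\text{for all }t\in B.\tag{S3}$$
*Then (5) holds, with constants that may also depend on $c_0$. If $\varepsilon_D+\Delta(0)$ is below a sufficiently small constant, then $H=E\nabla\psi_0(\theta)\succeq c_0I_p$, and $\mathbb P_D\psi_h(Z-\hat t)=0$ with probability at least $1-C/D$.*

*Proof.* If $\varepsilon_D+\Delta(0)$ exceeds any fixed constant, then (5) is trivial. So assume it is small. By Lemma 3, $\nabla^2\Delta=-\nabla^2V$, and this matrix equals $H$ at zero. For a unit vector $u$ and $0<r\le1$, condition (S3) and Lemma 2(iii) give
$$2c_0r^2-4\Delta(0)\le\Delta(ru)+\Delta(-ru)-2\Delta(0)\le r^2u^\top Hu+Cr^{5/2}.$$
Fix a small constant $r_0\le1$, and require $\Delta(0)\le c_0r_0^2/8$. Using Hölder continuity once more, we obtain $-\nabla^2V\succeq c_0I_p$ on the ball $|t|\le r_0$. For $t\in B$ with $|t|\ge r_0$, condition (S3) gives $V(0)-V(t)\ge3c_0r_0^2/4$.

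Apply Lemma 4 to $K_h$ and its first two derivatives, and intersect with (S1). On this event $|\hat t|<r_0$, and the criterion has Hessian at most $-(c_0/2)I_p$ throughout the ball. Its gradient at $t$ is $\mathbb P_D\psi_h(Z-t)$, which vanishes at $\hat t$. Consequently,
$$\tfrac12c_0|\hat t|\le|\mathbb P_D\psi_h(Z)|\le C\eta+|\mathbb P_D\psi_h(\theta)-E\psi_h(\theta)|+Ch^{15/8}+|\nabla V(0)| .$$
The second term has expectation at most $C\{E\rho(\theta)^{-4}/D\}^{1/2}\le Cr_D$. The third is at most $C(D^{-15/28}+\eta^{5/4})$. Finally, $\Delta$ is nonnegative on $\mathbb R^p$ with bounded Hessian, so $|\nabla V(0)|=|\nabla\Delta(0)|\le C\Delta(0)^{1/2}$. ∎

Dimensions two and three need a separate argument.

**Lemma 6.** *For $p\in\{2,3\}$ and $\eta=0$, the estimator (4) has risk at most $Ch$ on $\mathcal S_\Omega$.*

*Proof.* With $\xi$ standard normal, put
$$U(t)=EK_h(\theta-t)=\int Eg_\omega(\omega^\top t+h\xi)\,w(\omega)\,d\omega .$$
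On the support of $w$, $|\omega|$ is bounded away from zero and infinity. Also $|\omega^\top t+h\xi|\ge|\omega^\top t|$ with probability at least $1/2$. Hence (3) gives, for $t\in B$,
$$c|t|^2\le\int g_\omega(0)w(\omega)\,d\omega-U(t)\le C(|t|^2+h^2).$$

Condition on $\theta_1$. The shifted lattice $\theta_1+h\mathbb Z^p$ is then fixed, and it contains a point $t_0$ with $|t_0|\le h$. For a large constant $A$, every lattice point $t\in B$ with $|t|\ge Ah$ satisfies $U(t_0)-U(t)\ge c|t|^2$.

The variable $K_h(\theta-t)-K_h(\theta-t_0)$ is bounded by $C|t|h^{-2}$. Its second moment is at most
$$M|t-t_0|^2\int|\nabla K_h|^2\le C|t|^2h^{p-4}.$$
Since $D=h^{p-6}$, Bernstein's inequality bounds the probability that the criterion at $t$ is at least its value at $t_0$ by
$$\exp\big[-c\min\{|t|^2/h^2,\ |t|h^{p-4}\}\big]\le\exp(-c|t|/h).$$
The risk is therefore at most $C/D+Ah+\sum_t|t|e^{-c|t|/h}\le Ch$, where the sum is over the lattice. ∎

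For the lower bounds, consider the systems $\log W_{d\cdot}=L^+\theta_d$, where $LL^+=I_p$. Adding a vector $m$ to every $\theta_d$ multiplies each column of $W$ by a constant. This leaves $W^\parallel$ unchanged and adds $m$ to $\theta^\perp$. Holding any auxiliary randomization fixed, the error $\mathcal E=\theta^\perp-\tilde\theta^\perp$ of any estimator therefore satisfies
$$\mathcal E(\theta_1+m,\dots,\theta_D+m)=\mathcal E(\theta_1,\dots,\theta_D)+m.\tag{S4}$$

**Lemma 7.** *Let $u$ be a unit vector, let $0<\delta\le1$, and let $G_0^\delta$ be the translate of $G_0$ by $\delta u$. Suppose that the $D$-fold products of $G_0^\delta$ and $G_1$ are within $1/2$ in total variation. Then every estimator of $u^\top\theta^\perp$ has risk at least $\delta/8$ under $G_0$ or under $G_1$.*

*Proof.* The events $|u^\top\mathcal E-\delta|<\delta/2$ and $|u^\top\mathcal E|<\delta/2$ are disjoint. Their probabilities under $G_0^\delta$ and $G_1$, respectively, therefore sum to at most $3/2$. By (S4), the first probability equals that of $|u^\top\mathcal E|<\delta/2$ under $G_0$. So one of the two laws gives $|u^\top\mathcal E|\ge\delta/2$ probability at least $1/4$. ∎

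The total variation condition holds whenever $\chi^2(G_1\|G_0^\delta)\le1/(2D)$. The next construction moves the modes of all contrasts at once while keeping this divergence small.

**Lemma 8.** *Let $p\ge2$, let $u$ be a unit vector, and let $\delta=cr_D$ with $c$ small. There are $G_0,G_1\in\mathcal P$ that satisfy (3) for all unit $\omega$ and have $\chi^2(G_1\|G_0^\delta)\le1/(2D)$.*

*Proof.* Let $G_0$ have the Cauchy density $f_0(x)\propto(1+|x|^2)^{-(p+1)/2}$. Every unit contrast has density $\kappa(s)=1/\{\pi(1+s^2)\}$, and
$$\min(s^2,1)/(2\pi)\le\kappa(0)-\kappa(s)\le s^2/\pi .$$
Write $\dot f_0$ for the derivative of $f_0$ in direction $u$. For $\delta\le1$,
$$|\dot f_0(x)|\le C(1+|x|)^{-p-2},\qquad f_0(x-\delta u)\ge cf_0(x),$$
$$|f_0(x-\delta u)-f_0(x)+\delta\dot f_0(x)|\le C\delta^2f_0(x).$$
For $p\ge5$, take $G_1=G_0$. The divergence is then at most $C\delta^2$.

For $p\le4$, let $\nu$ be a probability measure on $[\tau_0,1]$, and define
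$$f_1=f_0-\delta\dot f_0+v,\qquad v(x)=\delta\int\tau^{2-p}\dot f_0(x/\tau)\,d\nu(\tau).$$
This function integrates to one. Its projection along a unit vector $\omega$ is $\kappa(s)-\delta(\omega^\top u)\,b(s)$, where
$$b(s)=\kappa'(s)-\int\tau\kappa'(s/\tau)\,d\nu(\tau).$$
We have $b(0)=b'(0)=0$, $|b|\le C$ and $|b''|\le C/\tau_0$. Thus (3) holds for all unit $\omega$ when $\delta/\tau_0$ is small.

If also $|v|\le f_0/4$ and $\delta$ is small, then $f_0/2\le f_1\le2f_0$. In that case $f_1$ is the density of a law $G_1\in\mathcal P$, and
$$\chi^2(G_1\|G_0^\delta)\le C\delta^4+C\int v^2/f_0 .$$

For $p=2,3$, let $\nu$ be the point mass at $\tau_0=A\delta$, with $A$ a large constant. Then $|v|/f_0\le C\delta\tau_0^{2-p}\le C/A$ and $\int v^2/f_0\le C\delta^2\tau_0^{4-p}$. With $A$ fixed, the divergence is at most $C\delta^{6-p}$.

For $p=4$, let $\tau_0=\delta^{1/2}$, $\Lambda=\log(1/\tau_0)$ and $d\nu=d\tau/(\Lambda\tau)$. Then
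$$|v(x)|\le\frac{C\delta}\Lambda\int_{\tau_0}^1\frac{\tau^3\,d\tau}{(\tau+|x|)^6}\le\frac{C\delta}\Lambda\min\{(\tau_0+|x|)^{-2},|x|^{-6}\}.$$
Hence $|v|/f_0\le C/\Lambda$ and $\int v^2/f_0\le C\delta^2/\Lambda$. The divergence is at most $C\delta^4+C\delta^2/\log(1/\delta)$.

In each case, a small $c$ makes the divergence at most $1/(2D)$. ∎

The last lemma supplies the expansions needed for inference.

**Lemma 9.** *Let $p\ge5$ and $\eta=o(D^{-1/2})$. Let $F$ be a vector of families of order 2, and let $t_D=O_P(D^{-1/2})$. Uniformly over $\mathcal P$,*
$$\mathbb P_DF_h(Z-t_D)=\mathbb P_DF_0(\theta)-\{E\nabla F_0(\theta)\}\,t_D+o_P(D^{-1/2}),$$
$$\mathbb P_D\nabla F_h(Z-t_D)=E\nabla F_0(\theta)+o_P(1),$$
$$\mathbb P_D(F_hF_h^\top)(Z-t_D)=E(F_0F_0^\top)(\theta)+o_P(1).$$

*Proof.* Eventually $h=D^{-2/7}$. Lemma 2(i) with $q=9/2$ gives
$$E|F_0(\theta)|^{9/4}\le C,\qquad E|(F_h-F_0)(\theta)|^2\le Ch^{1/2}.\tag{S5}$$
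The average $\mathbb P_D(F_h-F_0)(\theta)$ thus has variance $o(1/D)$. By Lemma 2(ii), its mean is $O(D^{-15/28})$. With Lemma 4, this gives $\mathbb P_DF_h(Z)=\mathbb P_DF_0(\theta)+o_P(D^{-1/2})$.

Lemmas 4 and 2(iii), applied to $\nabla F$, give the second expansion uniformly along the segment from $0$ to $t_D$. Integrating along that segment gives the first.

Finally, $\max_d|e_d-t_D|=o_P(h)$. By (S2) and (S5), $\mathbb P_D|F_h(Z-t_D)-F_0(\theta)|^2=o_P(1)$. The third expansion follows from the Cauchy–Schwarz inequality and the law of large numbers, which is uniform by (S5). ∎

We now prove the results in the main text.

**Proof of Theorem 1.** The lower bound follows from Lemmas 7 and 8. For $p=2,3$, the upper bound is Lemma 6. For $p\ge4$ and $G\in\mathcal S_\Omega$, we have $\Delta(0)=0$. By (3), for $t\in B$,
$$\Delta(t)\ge c_1\int|\omega|^{-1}\min\{(\omega^\top t)^2/|\omega|^2,1\}\,w(\omega)\,d\omega\ge c|t|^2 .$$
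Lemma 5 now applies. ∎

**Proof of Theorem 2.** By Lemma 3 we may assume that $\Delta$ is finite. Write $t_1=t_0+\delta u$ with $|u|=1$. The idea is to concentrate the weight on contrasts nearly orthogonal to $u$.

For $0<a\le1$, let $A_a=I_p-(1-a)uu^\top$, and let $\Delta_a$ be the defect for the weight $N(0,A_a^2)$. That density is at most $1/a$ times the standard Gaussian density. The integrand defining the defect is nonnegative, so
$$0\le\Delta_a\le\Delta/a.\tag{S6}$$
By Lemma 3, $\Delta_a(t)$ equals a constant minus $(2\pi)^{-1/2}E|A_a(\theta-t)|^{-1}$.

Write $x=su+y$ with $y\perp u$, and put $Q=|A_ax|^2=a^2s^2+|y|^2$. Direct differentiation gives
$$-a^{-2}\,\partial_s^2Q^{-1/2}=Q^{-3/2}-3a^2s^2Q^{-5/2}=\partial_a\big(aQ^{-3/2}\big).$$
Integrate over $a\in[\varepsilon,1]$. The integrand is bounded by $C_\varepsilon|x|^{-3}$, so Lemma 2 and Fubini's theorem yield
$$\sqrt{2\pi}\int_\varepsilon^1a^{-2}\,\partial_u^2\Delta_a(t)\,da=E|\theta-t|^{-3}-\varepsilon E|A_\varepsilon(\theta-t)|^{-3}.\tag{S7}$$

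For $t\in B$, the first term on the right is at least $2b$, where $b=\frac38(6R\sqrt p)^{-3}$. The vector $A_\varepsilon(\theta-t)$ has density at most $M/\varepsilon$. By Lemma 2(i), the second term is therefore at most $CM^{3/p}\varepsilon^{1-3/p}$. Since $p>3$, we can fix $\varepsilon=\varepsilon(p,M,R)$ so that (S7) is at least $b$ on $B$.

Put $t=t_0+ru$ in (S7), and integrate against $\min(r,\delta-r)$ over $0\le r\le\delta$. This gives
$$\int_\varepsilon^1a^{-2}\Big\{\Delta_a(t_0)+\Delta_a(t_1)-2\Delta_a\Big(\frac{t_0+t_1}2\Big)\Big\}da\ge\frac{b\,\delta^2}{4\sqrt{2\pi}} .$$
By (S6), the left side is at most $\{\Delta(t_0)+\Delta(t_1)\}/(2\varepsilon^2)$. ∎

**Proof of Theorem 3.** For $p\ge4$, Theorem 2 gives (S3), and Lemma 5 gives (5). The laws in Lemma 8 are fully sparse, so they give the lower bound $cr_D$.

For the term $\gamma^{1/2}$, let $G_0$ be the Cauchy law and let $G_1=G_0^\delta$. Under $G_1$,
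$$\Delta(0)=\int|\omega|^{-1}\{\kappa(0)-\kappa(\delta\,\omega^\top u/|\omega|)\}\,w(\omega)\,d\omega\le C\delta^2 .$$
Apply Lemma 7 with $\delta=c\gamma^{1/2}$.

For $p\le3$, let $U$ be uniform on the unit sphere in $\mathbb R^3$, and let $\varrho$ be independent and uniform on $[1,2]$. Let $G_0$ be the law of the first $p$ coordinates of $\varrho U$. It has a bounded density. By Archimedes' theorem, every unit projection of $U$ is uniform on $[-1,1]$. Each unit contrast therefore has density $\frac12\log\{2/\max(1,|s|)\}$ on $[-2,2]$, which is maximal throughout $[-1,1]$.

Both $G_0$ and its translate $G_1$ by a unit vector thus belong to $\mathcal F$. Apply Lemma 7 with $\delta=1$. The bound persists if unique modes are required: mix each law with $N(0,I_p)$, giving the Gaussian component weight $1/(4D)$. ∎

**Proof of Theorem 4.** In both classes, $\Delta(0)=0$ and (S3) holds. Hence $E\psi_0(\theta)=\nabla V(0)=0$. Lemma 5 gives $H\succeq c_0I_p$ and $\hat t=O_P(D^{-1/2})$. Apply Lemma 9 to the equation $\mathbb P_D\psi_h(Z-\hat t)=0$. With $S=E\psi_0\psi_0^\top$, this gives
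$$\hat t=H^{-1}\mathbb P_D\psi_0(\theta)+o_P(D^{-1/2}),\qquad\hat H=H+o_P(1),\qquad\hat S=S+o_P(1).$$
By (S5), Lyapunov's theorem completes the proof once we show that $S\succeq cI_p$ uniformly.

Suppose not. Then there are laws $G_n$ in the class and unit vectors $u_n\to u$ with $E_n(u_n^\top\psi_0)^2\to0$. Put $F=u^\top\psi_0$. Then $E_n|F|\to0$, whereas $E_n\partial_uF\ge c_0$. For $z,b>0$,
$$E_n|\partial_uF|\le E_n\big[|\partial_uF|\,1\{|F|>z\}\big]+M\int_{|x|\le b,\ |F|\le z}|\partial_uF|\,dx+Cb^{-3}.$$
The first term tends to zero as $n\to\infty$, by Hölder's inequality and Lemma 2(i). The second tends to zero as $z\to0$, because the gradient of a smooth function vanishes almost everywhere on its zero set. Letting $b\to\infty$ gives a contradiction. ∎

**Proof of Corollary 1.** We have $\theta_d-\hat\theta_d=\hat t-e_d$ and $\max_d|e_d|=o_P(D^{-1/2})$. With probability tending to one, the eigenvalues of $\hat\Sigma$ are bounded away from zero and infinity. The claim follows from Theorem 4. ∎

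**Proof of Theorem 5.** *Part (a).* Apply Lemmas 2 and 3 with the weight $N(0,A)$, for any positive definite $A$. The function
$$t\mapsto E\{(\theta-t)^\top A(\theta-t)\}^{-1/2}$$
is maximal at zero. Its gradient vanishes there, so $E\{\theta(\theta^\top A\theta)^{-3/2}\}=0$.

Take $A=I_p+zuu^\top$ with $|u|=1$, multiply by $u^\top$, and expand in powers of $z$ for $|z|<1$. All binomial coefficients are nonzero, so
$$E\big\{|\theta|^{-2}(u^\top\theta/|\theta|)^{2k+1}\big\}=0\qquad\text{for all }k\ge0 .$$
Powers of linear forms span the homogeneous polynomials. The finite measure $E[|\theta|^{-2}1\{\theta/|\theta|\in\cdot\}]$ on the sphere therefore annihilates all odd polynomials. By the Stone–Weierstrass theorem it is symmetric, which proves (a).

*Part (b).* A nontrivial linear combination of the entries of $\Psi_{k,0}$ vanishes only on a null set. The density bound, the condition $G([-R,R]^p)\ge3/4$ and compactness of the unit sphere of coefficients give $S_k\succeq cI$ on $\mathcal P$.

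The spans of the $\Psi_{k,0}$ increase with $k$, and $\Psi_{0,0}$ is a multiple of $\psi_0$. Hence $\mathcal I_k\succeq\mathcal I_0=HS^{-1}H\succeq cI_p$ on $\mathcal F$.

Write $m_D=\mathbb P_D\Psi_{k,0}(\theta)$, which is centered by (a). Lemma 9 gives
$$\theta^\perp-\hat\theta^\perp_k=\mathcal I_k^{-1}J_k^\top S_k^{-1}m_D+o_P(D^{-1/2}),$$
$$S_k^{-1/2}\bar\Psi(\hat\theta_k^\perp)=\Pi\,S_k^{-1/2}m_D+o_P(D^{-1/2}).$$
Here $\Pi=I-S_k^{-1/2}J_k\mathcal I_k^{-1}J_k^\top S_k^{-1/2}$ is an orthogonal projection of rank $q_k-p$. The first expansion gives the normal limit. With probability tending to one, $-\hat\theta^\perp_k\in T$. The second expansion then bounds $Q_k$ by a variable with a $\chi^2_{q_k-p}$ limit.

For the power, consider the sets $\{t\in B:E\Psi_{k,0}(\theta-t)=0\}$. They are compact and decrease with $k$. By the argument for (a), a point in their intersection would give a translate of $G$ satisfying the identities in (a). The sets are therefore empty for all large $k$.

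For such $k$, Lemma 4 and (S1) show that $\min_{t\in T}|\bar\Psi(-t)|$ is bounded away from zero with probability tending to one. They also give $\|\hat S_k\|\le Ch^{-1}\mathbb P_D\rho(Z-\hat t)^{-3}\le C/h$. Thus $Q_k$ is at least a positive multiple of $Dh\to\infty$.

*Part (c).* Put $\ell=-\nabla\log f$. Since $E|\theta|^{-4}<\infty$, polar coordinates identify $\mathcal H$ with the odd functions in $L^2$ of a finite symmetric measure on the sphere. Hence $\mathcal H$ is closed, and the union of the spans of the $\Psi_{k,0}$ is dense in it.

Integration by parts gives $E\nabla\Psi_{k,h}=E\Psi_{k,h}\ell^\top$ for $h>0$. Letting $h\to0$, using Lemma 2(ii) and (S5), gives $J_k=E\Psi_{k,0}\ell^\top$. Thus $\mathcal I_k$ is the second moment matrix of the projection of $\ell$ onto the $k$th span. It follows that $\mathcal I_k\uparrow\mathcal I_*$.

For the lower bound, let $\mathcal V$ be the linear span of the even functions in $C_c^\infty(\mathbb R^p\setminus\{0\})$ and the functions
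$$\operatorname{div}(x\zeta)-2\zeta,\qquad\zeta\in C_c^\infty(\mathbb R^p\setminus\{0\}).$$
Let $\mathcal V_0$ consist of the members of $\mathcal V$ with integral zero.

Every unit projection $v_\omega$ of a function $v\in\mathcal V$ has $v_\omega'(0)=0$. This is clear for even $v$. For the second type, $v_\omega=(s\zeta_\omega)'-2\zeta_\omega$, whose derivative is $s\zeta_\omega''$. Hence $|v_\omega(s)-v_\omega(0)|\le C_v\min(s^2,1)$, uniformly in $\omega$. By regularity, $f+t^\top v$ is the density of a law in $\mathcal F$ for every $v\in\mathcal V_0^p$ and all small $t$. Its total variation distance from $G$ is $O(|t|)$.

Consider the model with densities $(f+t^\top v)(x-t)$. Its root density is $C^1$ in $t$, and its Fisher information is finite and continuous. These conditions imply differentiability in quadratic mean (van der Vaart, 1998, Lemma 7.6). The score at zero is $\ell+v/f$; let $\mathcal I_v$ be its covariance matrix. By (S4), the statistic $\mathcal E$ estimates $t$ in this model, with the same error distribution as the scale estimator has under $f+t^\top v$.

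We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). For nonsingular $\mathcal I_v$, any estimators $T_D$ and any bowl-shaped loss $\lambda$, it states that
$$\sup_{A\text{ finite}}\ \liminf_D\ \max_{a\in A}E_{a/\sqrt D}\,\lambda(\sqrt D\,T_D-a)\ge\int\lambda\,dN(0,\mathcal I_v^{-1}).$$
Truncated quadratic losses show that the left side in (c) is at least $\operatorname{tr}\mathcal I_v^{-1}$.

It remains to choose $v$ so that $\ell+v/f$ approaches $\ell_*$ in $L^2(G)$. Suppose $F\in L^2(G)$ is orthogonal to every $v/f$ with $v\in\mathcal V_0$. Then $\int(F-a)v=0$ on all of $\mathcal V$, for some constant $a$. Testing against even functions shows that $F-a$ is odd. Testing against the second type gives Euler's equation
$$x^\top\nabla(F-a)=-2(F-a)$$
in the sense of distributions. Hence $F-a\in\mathcal H$.

The closure of $\{v/f:v\in\mathcal V_0\}$ therefore contains every centered function orthogonal to $\mathcal H$. The coordinates of $\ell_*-\ell$ are such functions, since $E\ell=0$ and $E\ell_*=0$ by (a). Thus $\mathcal I_v$ can be made arbitrarily close to the nonsingular matrix $\mathcal I_*$, which proves the bound.

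Finally, suppose $G$ is spherically symmetric. Then $|\theta|$ and $\theta/|\theta|$ are independent, and $\ell(x)$ is a radial function times $x/|x|$. Its projection onto $\mathcal H$ is therefore a multiple of $x/|x|^3$. So $\mathcal I_*=\mathcal I_0=HS^{-1}H$, which is the inverse of the asymptotic covariance of $\sqrt D\,\hat t$ in Theorem 4. ∎
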